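# DYNAMIC ALLOCATION BY RANK: UNIQUENESS AND FILTRATIONS FOR DEGENERATE COMPETING DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

We study $d$ diffusions on the line whose drifts and dispersions are assigned by rank. The coefficients are bounded and Lipschitz, and each dispersion is either bounded away from zero or identically zero (a "ballistic" rank). For every $d$, weak existence and uniqueness hold from all starting points if and only if adjacent ballistic ranks have equal drifts. If such a system has constant coefficients and is not entirely ballistic, its filtration is Brownian if and only if no two adjacent ranks are ballistic. For nondegenerate diffusion projects with different Lipschitz coefficients, we show that engaging the $m$ leaders and freezing the rest determines a unique law. In Karatzas's allocation problem with three or more projects, no policy in a Brownian filtration is optimal.

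*Key words and phrases.* Dynamic allocation, rank-based diffusions, degenerate martingale problem, multiple collisions, Brownian filtration, Gittins index.

**1. Introduction.** Suppose that $d$ projects have real-valued states $X_1(t),\dots,X_d(t)$, and that the treatment each receives is decided by its current rank. The project in $k$th place from the top moves with drift $g_k$ and dispersion $\sigma_k$. If $r_i(t)$ is the rank of project $i$, with ties broken by the labels, then

$$dX_i(t)=g_{r_i(t)}(X_i(t))\,dt+\sigma_{r_i(t)}(X_i(t))\,dB_i(t);\quad 1\le i\le d, \tag{1.1}$$

where $B$ is a $d$-dimensional Brownian motion. A project which receives no effort does not diffuse, so in allocation problems some of the $\sigma_k$ vanish. Following [10], we call those ranks *ballistic*. The system is then both discontinuous and degenerate, and it is not clear that the rule defines a process at all.

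Karatzas [14] met this difficulty in proving the optimality of the Gittins index rule for diffusions. He constructed the "play-the-leader" process for every $d$ and proved its uniqueness for $d=2$. Mandelbaum [16] later treated that rule by multiparameter time changes. For (1.1) with constant, positive dispersions and constant drifts, uniqueness in law follows from Bass and Pardoux [4], and the solution is strong until the first triple collision [11]. Guérin and Krell [9] study state-dependent systems; their results for general $d$ assume uniform ellipticity. Degenerate systems with constant coefficients were analyzed for $d=2$ in [8], and for $d=3$ with dispersions $(0,1,0)$ and $(1,0,1)$ by Ichiba and Karatzas [10]. The latter authors ask for a theory with $d\ge4$. They also ask, in their Remark 3.3, whether the filtration of the second system fails to be Brownian after a triple collision.

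We answer both questions. Theorem 2.1 gives a necessary and sufficient condition for well-posedness in every dimension, for bounded Lipschitz coefficients with each $\sigma_k$ either zero or bounded away from zero. Theorem 6.1 decides which of the well-posed systems with constant coefficients generate a Brownian filtration. The system $(1,0,1)$ does, and so does every nondegenerate system, whatever multiple collisions occur. The generating Brownian motion is constructed for the purpose, so this is not a claim that (1.1) has a strong solution.

The main difficulty is that the ranked process does not tell which project emerges where from a multiple collision. We show that, apart from collisions of one explicit type, the projects exchange places infinitely often as they separate, and that this erases every possible bias. No Harnack inequality is needed.

Projects with different dynamics are treated in Section 5, for the rule which engages the $m$ leaders at unit speed and freezes the others. Theorem 6.2 then shows that the optimum in [14] cannot be attained in a Brownian filtration when $d\ge3$. We do not treat projects with different dispersions on machines of unequal positive speeds.

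**2. The martingale problem.** In Sections 2–4 the functions $g_k,\sigma_k$ are bounded and Lipschitz, and every rank is either *ballistic* ($\sigma_k\equiv0$) or *diffusive* ($\inf\sigma_k>0$). We write $y_1(x)\ge\dots\ge y_d(x)$ for the ordered coordinates of $x\in\mathbb R^d$, and set

$$Y_k=y_k(X),\qquad Z_k=Y_k-Y_{k+1},\qquad R=Y_1-Y_d,$$

with $Z_0=Z_d=\infty$. A *group* is a maximal set of projects in the same state. It occupies an interval of ranks, and is *tied* if it has at least two members.

It is convenient to let the members of a group share their ranks. Let $b_i(x)$ and $a_i(x)$ be the averages of $g_k(x_i)$ and $\sigma_k^2(x_i)$ over the ranks occupied by the group of $i$, and put

$$Lf=\sum_{i=1}^d\Big[b_i\frac{\partial f}{\partial x_i}+\frac12a_i\frac{\partial^2f}{\partial x_i^2}\Big]. \tag{2.1}$$

This operator commutes with permutations of the labels. Its martingale problem is understood as in [18].

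**THEOREM 2.1.** (a) *The martingale problem for $L$ has a solution from every starting point. The solution is unique for every starting point if and only if*

$$g_k\le g_{k+1}\ \text{ on }\mathbb R,\quad\text{whenever the ranks }k,\ k+1\text{ are both ballistic.} \tag{2.2}$$

(b) *The system* (1.1) *has a weak solution, unique in law, from every starting point if and only if* (2.2) *holds with equality. Its law is then the one in* (a).

The sufficiency of (2.2) for uniqueness occupies Sections 3 and 4. The other assertions rest on the following lemma, which applies to solutions of both problems.

**LEMMA 2.1.** *Let $X$ be a continuous semimartingale with zero cross-variations. Let $p(t)$ be a progressively measurable, doubly stochastic matrix such that, for a.e. $t$, $p_{ik}(t)=0$ unless $X_i(t)=Y_k(t)$. Suppose that $X_i$ has drift $\sum_kp_{ik}g_k(X_i)$ and local variance $\sum_kp_{ik}\sigma_k^2(X_i)$. Then, almost surely and for a.e. $t$, every tied group occupies only ballistic ranks, and its members have the same drift. In particular, $X$ solves the martingale problem for $L$.*

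PROOF. The variances of the members of a group add up to the sum of the $\sigma_k^2$ over its ranks, and similarly for the drifts. The first assertion thus follows from $\int1_{\{X_i=X_j\}}\,d\langle X_i-X_j\rangle=0$.

If a group occupies only ballistic ranks at time $t$, its members remain in those ranks in a neighbourhood of $t$. Their paths are absolutely continuous there, and the derivative of $X_i-X_j$ vanishes a.e. on $\{X_i=X_j\}$. □

PROOF OF EXISTENCE IN (a). Convolve the indicator of the set where project $i$ has rank $k$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]^d$. The resulting matrix $p^\varepsilon(x)$ is doubly stochastic, and $p^\varepsilon_{ik}(x)=0$ if $|x_i-y_k(x)|>2\varepsilon$. The corresponding drifts and variances are bounded and continuous, so their martingale problem has a solution $X^\varepsilon$.

The pairs $(X^\varepsilon,\int_0^\cdot p^\varepsilon(X^\varepsilon)\,ds)$ are tight. Every limit point has the form $(X,\int_0^\cdot p\,ds)$, with $p$ doubly stochastic. Integrals of bounded continuous functions of the first component against the second pass to the limit. Hence so do the martingale relations, and $\int(1\wedge|X_i-Y_k|)p_{ik}\,dt=0$. Lemma 2.1 now applies. □

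The same argument shows that solutions started at points $x^{(n)}\to x$ have a limit point which is a solution started at $x$.

PROOF OF NECESSITY IN (a), AND OF (b). Suppose that $k,k+1$ are ballistic and $g_k(z)\ne g_{k+1}(z)$. Choose $x$ so that exactly two projects $i,j$ are at $z$, in the ranks $k,k+1$.

Let $g_k(z)>g_{k+1}(z)$. There is $c>0$ such that solutions from $x+\varepsilon e_i$ satisfy $X_i(t)-X_j(t)\ge ct$ until they leave a fixed neighbourhood of $x$. As $\varepsilon\downarrow0$ we obtain a solution from $x$ with $X_i>X_j$ for all small $t>0$. Exchanging $i$ and $j$ gives a different one. Thus (2.2) is necessary in (a).

For a solution of (1.1), Lemma 2.1 shows that at a.e. time the ranks of each tied group have equal coefficients. Hence the tie-breaking convention is immaterial. Starting from $x$, we also have $X_i\ne X_j$ for a.e. small $t$. If $g_k(z)<g_{k+1}(z)$ this is impossible, because $|X_i-X_j|$ decreases whenever it is positive; so there is no solution. If $g_k(z)>g_{k+1}(z)$, then $|X_i-X_j|$ is strictly increasing for small $t$. Given one solution, conditioning on the initial sign of $X_i-X_j$ and exchanging the labels produces two different laws.

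Finally, if (2.2) holds with equality, Lemma 2.1 shows that the two problems have the same solutions. The rest of (b) therefore follows from (a). □

**3. The ranked process.** We now assume (2.2), and let $X$ be any solution of the martingale problem. Let $N_i$ be the martingale part of $X_i$. By Lemma 2.1 and Lévy's theorem, the processes

$$\beta_k=\sum_i\int_0^\cdot 1_{\{X_i=Y_k\}}\frac{dN_i}{\sigma_k(Y_k)};\quad k\text{ diffusive},$$

are independent Brownian motions. Terms $\sigma_k\,d\beta_k$ with $k$ ballistic are zero.

We shall use the following form of Tanaka's formula. If $F$ is convex and piecewise linear, then

$$F(X(t))=F(X(0))+\int_0^tv(X)\cdot dX+A(t). \tag{3.1}$$

Here $v(x)$ is a subgradient of $F$ at $x$, and $A$ is continuous, nondecreasing, and constant while $F$ is linear near $X$. To see this, apply Itô's rule to mollifications of $F$, whose gradients converge boundedly at every point.

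For nondegenerate systems the next description is familiar; see [1], [12], [13].

**LEMMA 3.1.** *There are continuous nondecreasing processes $\Lambda_k$, starting at zero and constant off $\{Z_k=0\}$, with $\Lambda_0=\Lambda_d=0$ and*

$$dY_k=g_k(Y_k)\,dt+\sigma_k(Y_k)\,d\beta_k+d\Lambda_k-d\Lambda_{k-1}. \tag{3.2}$$

*The process $Y$ is adapted to $\beta$, and its law is determined by $Y(0)$. If $k,k+1$ are both ballistic, then zero is absorbing for $Z_k$.*

PROOF. Define $\Lambda_k$ by summing the first $k$ equations in (3.2), and apply (3.1) to $F=y_1+\dots+y_k$. Tied projects have zero variance, so the martingale part is $\sum_{l\le k}\int\sigma_l\,d\beta_l$.

When $Z_k>0$, the function $F$ is locally linear and $v\cdot b=\sum_{l\le k}g_l(Y_l)$. When a group occupies the ranks $p,\dots,q$ with $p\le k<q$, it contributes to $v\cdot b$ the average of $g_p,\dots,g_q$ multiplied by $k-p+1$. For a.e. $t$ these ranks are ballistic, and by (2.2) the contribution is at least $g_p+\dots+g_k$. Thus $\Lambda_k$ has the stated properties.

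Equation (3.2) has Lipschitz coefficients and normal reflection in the convex cone $\{y_1\ge\dots\ge y_d\}$. Such an equation has a pathwise unique, strong solution, with no assumption of ellipticity (Tanaka [19]). Finally,

$$dZ_k=[g_k(Y_k)-g_{k+1}(Y_{k+1})]\,dt+\sigma_k\,d\beta_k-\sigma_{k+1}\,d\beta_{k+1}-d\Lambda_{k-1}-d\Lambda_{k+1}\quad\text{on }\{Z_k>0\}. \tag{3.3}$$

If both ranks are ballistic, the right side is at most $\text{const}\cdot Z_k\,dt$. By Gronwall's inequality $Z_k$ cannot leave zero. □

Let $d\ge2$, and suppose that some rank is diffusive. We call the system a *star* if $d=2$, or if it has just one diffusive rank and this is the first or the last. Otherwise we call it *mixing*.

**LEMMA 3.2.** *In a mixing system the following holds almost surely. Whenever $R(s)=0$, each of $Z_1,\dots,Z_{d-1}$ has zeros in every interval $(s,s+\delta)$.*

PROOF. We first show that $R$ has no local time at zero (compare [12] for the nondegenerate case). If only one rank is diffusive, then ranks $1$ and $d$ are ballistic. Thus $R$ has finite variation, and the claim is clear.

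Otherwise, let $\Pi$ be the orthogonal projection onto $\{\sum x_i=0\}$ and put $a=\operatorname{diag}(a_i(X))$. At a.e. time, two entries of $a$ exceed a fixed $c>0$. The second largest eigenvalue of $\Pi a\Pi$ is then at least $c'=c(1-2/d)>0$. Hence $f_\varepsilon(x)=(|\Pi x|^2+\varepsilon^2)^{1/2}$ satisfies

$$|\nabla f_\varepsilon|\le1,\qquad \operatorname{tr}(a\,\nabla^2f_\varepsilon)\ge c'/f_\varepsilon .$$

Itô's rule, monotone convergence and $|\Pi X|\le\sqrt d\,R$ give $E\int_0^tds/R(s)<\infty$. Consequently

$$\frac1\varepsilon\int_0^t1_{\{R<\varepsilon\}}\,d\langle R\rangle\le\text{const}\int_0^t1_{\{R<\varepsilon\}}\frac{ds}{R}\longrightarrow0,$$

which proves the claim.

For a nonnegative continuous semimartingale $Z$, the process $\int1_{\{Z=0\}}dZ$ is half the local time at zero. The processes $\int1_{\{R=0\}}dZ_k$ are therefore nondecreasing. Their sum is $\int 1_{\{R=0\}}dR=0$, so each vanishes.

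Fix $k$. Let $\gamma(t)$ be the last zero of $Z_k$ before $t$, or $0$ if there is none, and set $V(t)=1_{\{R(\gamma(t))=0\}}Z_k(t)$. The balayage formula ([17], Section VI.4) and the preceding paragraph give

$$V(t)=\int_0^t1_{\{R(\gamma(s))=0\}}\,dZ_k(s)=\int_0^t1_{\{V>0\}}\,dZ_k .$$

If one of the ranks $k,k+1$ is diffusive, Girsanov's theorem removes the $dt$ term in (3.3) on any finite horizon. Then $V$ is a nonnegative supermartingale starting from zero, so $V\equiv0$. If both are ballistic, $V\equiv 0$ by Lemma 3.1. Thus no excursion of $Z_k$ begins at a zero of $R$. □

**4. Recovering the labels.** We prove uniqueness in Theorem 2.1(a) by induction on $d$. The case $d=1$ is Itô's theorem. Suppose the result known for fewer than $d$ projects, and let $\tau$ be the first zero of $R$.

The complement of the diagonal is covered by the open sets $\{\min_{i\in I}x_i>\max_{i\notin I}x_i\}$, where $I$ is a proper nonempty set of labels. On each of them, $L$ is the sum of the operators of two smaller systems, acting on separate variables. Uniqueness for two martingale problems implies uniqueness for their product ([7], Theorem 4.10.1). By localization ([7], Section 4.6), the problem stopped at $\tau$ therefore has a unique solution $Q_x$.

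The family $\{Q_x\}$ is strong Markov and commutes with permutations. This gives a switching principle of the kind used by Karlin and McGregor [15]:

(4.1) *Exchanging two projects after their first meeting preserves $Q_x$ and leaves the ranked path unchanged.*

If all ranks are ballistic, then $R=0$ after $\tau$ and the proof is complete. It remains to treat mixing systems and stars.

**LEMMA 4.1.** *In a mixing system, almost surely, every project takes the value $Y_d$ at times arbitrarily soon after the start of every excursion of $R$ from zero.*

PROOF. We work first under $Q_x$. Suppose that $x_i\le y_k(x)$, let $\kappa$ be the first zero of $Z_k$, and put

$$E_j=\{\kappa<\infty,\ X_j(\kappa)\le Y_{k+1}(\kappa)\}.$$

At least $k$ projects start at or above $x_i$. If $\kappa<\infty$, at least $d-k+1$ projects are at or below $Y_{k+1}=Y_k$ at time $\kappa$. Hence $E_j$ occurs for some $j$ with $x_j\ge x_i$.

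For any such $j$, exchanging $i$ and $j$ after their first meeting maps $E_j$ into $E_i$. This is clear if they meet by time $\kappa$; otherwise $X_i(\kappa)<X_j(\kappa)$ already. By (4.1), $Q_x(E_j\mid Y)\le Q_x(E_i\mid Y)$, where we condition on the entire ranked path. Summing over $j$ gives

$$Q_x(E_i\mid Y)\ge1/d\quad\text{on }\{\kappa<\infty\}. \tag{4.2}$$

A *round* consists of waiting successively for zeros of $Z_1,Z_2,\dots,Z_{d-1}$. At its start $X_i\le Y_1$. Apply (4.2) and the strong Markov property at each step. Given the past and the entire ranked path, a completed round ends with $X_i=Y_d$ with probability at least $\theta=d^{-(d-1)}$. Given the ranked path, project $i$ therefore avoids $Y_d$ during $N$ completed rounds with probability at most $(1-\theta)^N$.

Now let $X$ be any solution and fix $t,\varepsilon>0$. Put $\tau_0=\tau$. Let $\rho_n$ be the first time after $\tau_{n-1}$ at which $R=\varepsilon$, and $\tau_n$ the next zero of $R$. Given the past at $\rho_n$, the path up to $\tau_n$ has law $Q_{X(\rho_n)}$. Since the events $\{\rho_n\le t<\tau_n\}$ are disjoint,

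$$\sum_nP\big(\rho_n\le t<\tau_n;\ \text{on }[\rho_n,t]\text{ there are }N\text{ completed rounds and }X_i>Y_d\big)\le(1-\theta)^N .$$

On $\{\tau\le t,\ R(t)>0\}$, the relevant $\rho_n$ decreases as $\varepsilon\downarrow0$ to the last zero $\gamma$ of $R$ before $t$. By Lemma 3.2, the number of rounds in $[\rho_n,t]$ tends to infinity. Let $\varepsilon\downarrow0$ and then $N\to\infty$. Almost surely on this event, $X_i=Y_d$ somewhere in $(\gamma,t]$. Letting $t$ range over the rationals completes the proof. □

PROOF OF UNIQUENESS (MIXING SYSTEMS). Let $\varphi$ be a bounded Borel function which changes sign when $x_i$ and $x_j$ are exchanged. By (4.1),

$$E\big[\varphi(X(t));\ \rho_n\le t<\tau_n,\ i\text{ and }j\text{ meet during }[\rho_n,t]\big]=0 .$$

By Lemma 4.1, both projects take the value $Y_d$ during $(\gamma,t]$, so they meet in that interval. Sum over $n$ and let $\varepsilon\downarrow0$. Since $\varphi$ vanishes on the diagonal, we obtain $E[\varphi(X(t));\tau\le t]=0$.

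The distribution of $X(t)$ on $\{\tau\le t\}$ is thus invariant under permutations, and is determined by the law of $Y$. On $\{\tau>t\}$ it is determined by $Q_x$. The one-dimensional distributions are therefore unique for every starting point, which implies uniqueness in law ([18], Section 6.2). □

PROOF OF UNIQUENESS (STARS). By conditioning at $\tau$, it suffices to start on the diagonal. The map $x\mapsto-x$ reverses the ranks and preserves (2.2), so for $d\ge3$ we may take the diffusive rank to be the first. Lemma 3.1 gives $Y_2=\dots=Y_d$ at all times.

Put $U_i=X_i-Y_d$ and $S=\sum_iX_i$. At most one $U_i$ is positive, and $\sum_iU_i=R>0$ for a.e. $t$. The pair $(U,S)$ determines $X$, and $Y$ is a linear function of $(S,R)$. With $\rho^2=\sigma_1^2(Y_1)+\sigma_2^2(Y_2)$, define independent Brownian motions by

$$\rho\,dW=\sigma_1\,d\beta_1-\sigma_2\,d\beta_2,\qquad\rho\,dW'=\sigma_2\,d\beta_1+\sigma_1\,d\beta_2,$$

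adjoining an independent $\beta_k$ if rank $k$ is ballistic. Then

$$\begin{aligned}d(U_i-U_j)&=(1_{\{U_i>0\}}-1_{\{U_j>0\}})(c_0\,dt+\rho\,dW),\\ dS&=c_1\,dt+c_2\,dW+c_3\,dW'.\end{aligned} \tag{4.3}$$

Here $\rho,c_0,\dots,c_3$ are bounded Lipschitz functions of $(S,R)$, and $\rho$ is bounded away from zero. A time change by $\int\rho^2dt$, followed by Girsanov's theorem, reduces us to $\rho=1$ and $c_0=0$. Both operations can be undone.

The first line of (4.3) now says that $U_i-R/d=\int(1_{\{U_i>0\}}-1/d)\,dW$. Together with the absence of time spent at the origin, this is the martingale characterization of Walsh's Brownian motion with $d$ equally likely rays ([3], Section 3). The process $W$ is a functional of $U$. The process $W'$ is orthogonal to $W$, hence independent of $U$ by the product theorem quoted above. The second line of (4.3) is Lipschitz in $S$, and determines $S$ from $(U,W')$. This completes the induction and the proof of Theorem 2.1. □

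**5. Projects with different dynamics.** Let project $j$ now have its own Lipschitz drift $\mu_j$ and Lipschitz dispersion $s_j>0$. Let it also have an index function $M_j\in C^2(\mathbb R)$ with $M_j'>0$. Fix $1\le m<d$. A *policy* is a progressively measurable process $u$ with values in $[0,1]^d$ and $\sum_ju_j=m$. Its state process satisfies

$$dX_j=u_j\,\mu_j(X_j)\,dt+\sqrt{u_j}\,s_j(X_j)\,dB_j. \tag{5.1}$$

Put $T_j(t)=\int_0^tu_j\,ds$. As in [14], Knight's theorem gives $X_j(t)=x_j(T_j(t))$, possibly on an enlarged space, where the $x_j(\cdot)$ are independent diffusions with coefficients $(\mu_j,s_j)$.

In this setting $Y_1\ge\dots\ge Y_d$ denote the ordered values of the indices $\xi_j=M_j(X_j)$. A policy *plays the leaders* if, for a.e. $t$,

$$u_j=1\ \text{ when }\xi_j>Y_{m+1},\qquad u_j=0\ \text{ when }\xi_j<Y_m. \tag{5.2}$$

When $Y_m=Y_{m+1}$, the group at that level receives positive effort. As in Lemma 2.1, such times form a null set. The state processes of these policies are therefore exactly the solutions of the martingale problem for the rule which engages the $m$ highest indices, with ties broken by the labels. For $m=1$ this is problem (6.2) of [14].

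**THEOREM 5.1.** *For every $1\le m<d$ and every starting point, this martingale problem has exactly one solution. Moreover, $T$ is almost surely a measurable function of the independent paths $x_1(\cdot),\dots,x_d(\cdot)$.*

For $m=1$, the comparison of running minima below is essentially Mandelbaum's argument [16]. What is added is its extension to several leaders.

PROOF. Existence follows by mollification as in Section 2. Linear growth suffices for tightness, and every limit satisfies (5.2).

We claim that $Y_{m+1}$ is nonincreasing. For $k\ge m$, apply (3.1) to the negative of $C_k=Y_{k+1}+\dots+Y_d$, which is a convex function of $\xi$. Its subgradients involve only projects with $\xi_j\le Y_{m+1}$, and these are frozen for a.e. $t$. Hence $C_k$ is nonincreasing, and is constant while $Y_k>Y_{k+1}$. For $k>m$ it follows that $Y_k=C_{k-1}-C_k$ is nonincreasing while $Y_k>Y_{k+1}$.

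In particular $Y_d=C_{d-1}$ is nonincreasing. Let $m<k<d$, and suppose that $Y_{k+1}$ is nonincreasing. After any time $s$, the process $Y_k$ could exceed $Y_k(s)$ only while exceeding $Y_{k+1}$, and there it cannot rise. So $Y_k$ is nonincreasing too. Downward induction proves the claim.

Let $\zeta_j(v)=\min_{w\le v}M_j(x_j(w))$. By the claim, a project which is below $Y_{m+1}(t)$ at some time before $t$ stays frozen until $t$. Thus, for a.e. $t$, we have $u(t)\in\{0,1\}^d$ and

$$u_i(t)=1,\ u_j(t)=0\quad\Longrightarrow\quad\zeta_i(T_i(t))\ge Y_{m+1}(t)\ge\zeta_j(T_j(t)). \tag{5.3}$$

Each $\zeta_j$ has flat stretches at only countably many levels. It almost surely has none at a prescribed level, since a nondegenerate diffusion goes below a level immediately after reaching it. By independence, no two of the $\zeta_j$ have flat stretches at the same level.

Given two solutions, realize their clocks $T,T'$ with the same paths $x_j(\cdot)$, conditionally independently given these paths. For a.e. $t$ we have $u_j=u_j'$ whenever $T_j=T_j'$, and

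$$\frac d{dt}\sum_j(T_j-T_j')^+=\sum_{j:\,T_j>T_j'}(u_j-u_j').$$

Suppose this derivative is positive. Since $\sum u_j=\sum u_j'$, there are $i,j$ with

$$T_i>T_i',\ \ (u_i,u_i')=(1,0);\qquad T_j<T_j',\ \ (u_j,u_j')=(0,1).$$

Monotonicity and (5.3) yield

$$\zeta_i(T_i')\ge\zeta_i(T_i)\ge\zeta_j(T_j)\ge\zeta_j(T_j')\ge\zeta_i(T_i').$$

Then $\zeta_i$ and $\zeta_j$ have flat stretches at the same level, a contradiction. Hence $T\le T'$ and, by symmetry, $T=T'$. Both assertions follow. □

**6. The filtration of the state process.** A filtration is *Brownian* if it is the usual augmentation of the filtration of a finite-dimensional Brownian motion. We return to the operator (2.1).

**THEOREM 6.1.** *Let the coefficients $g_k,\sigma_k$ be constant and satisfy* (2.2), *and let the number $r$ of diffusive ranks be positive. Fix any starting point.*

(a) *If no two adjacent ranks are ballistic, the augmented filtration of $X$ is generated by an $r$-dimensional Brownian motion.*

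(b) *If two adjacent ranks are ballistic, no process solves the martingale problem with respect to a Brownian filtration. In particular,* (1.1) *has no solution adapted to the filtration of $B$.*

In proving (a) we shall store the information about the labels in small modifications of $\beta$. Émery and Schachermayer [6] showed, in a similar spirit, that the filtration of Tsirelson's equation is Brownian. The encoding below is the sorting coupling used for card shuffles [21].

PROOF OF (a). Suppose that an excursion of $Z_k$ starts at a time when $Z_{k-1}$ and $Z_{k+1}$ are positive, so that a group of exactly two projects splits. Give the excursion the *mark* $+1$ if the project with the larger label goes on top, and $-1$ otherwise.

*Step 1. The ranked path and the marks determine $X$.* Any three or more consecutive ranks form a mixing system. While the gaps on either side are positive, their occupants solve the corresponding martingale problem. Applying Lemma 4.1 from rational times, we obtain almost surely:

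(6.1) *If a group occupies the ranks $p,\dots,q$ at time $s$, with $q\ge p+2$, and $Y_p>Y_q$ just after $s$, then each member takes the value $Y_q$ at times arbitrarily soon after $s$.*

Let $X,X'$ be two paths satisfying (6.1), with the same starting point, ranked path and marks. If they differ, let $j$ be the largest label with $X_j\not\equiv X_j'$. Interchanging the paths if necessary, there are $s<t$ with $X_j(s)=X_j'(s)$ and $X_j>X_j'$ on $(s,t]$.

Let $p,\dots,q$ be the ranks at the level $X_j(s)$ at time $s$. Just after $s$, both $X_j$ and $X'_j$ take values among $Y_p,\dots,Y_q$. Thus $Y_p>Y_q$ there, and $q>p$. If $q\ge p+2$, property (6.1) contradicts $X_j>X_j'\ge Y_q$.

If $q=p+1$, project $j$ goes on top in $X$ and underneath in $X'$. All labels larger than $j$ have identical paths in $X$ and $X'$, so $j$ is the larger label of its pair in both or in neither. The marks then differ, again a contradiction. Hence $X=X'$. Applied to two copies which are conditionally independent given $Y$ and the marks, this shows that $X$ is a measurable function of these data.

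*Step 2. Encoding some of the marks.* Write

$$\sigma_k\beta_k-\sigma_{k+1}\beta_{k+1}=\lambda_k\,\nu_k\cdot\beta,$$

where $\lambda_k>0$ and $\nu_k$ is a unit vector in $\mathbb R^r$. Let $H_k$ be the reflection of $\mathbb R^r$ in $\nu_k^\perp$. Let $\eta_k(t)=+1$ if the project in rank $k$ has a larger label than the one in rank $k+1$, and $-1$ otherwise.

For $0<\varepsilon_n<1/(2n)$, define successive half-open time intervals as follows. An interval begins when $Z_k=0$ and both $Z_{k\pm1}\ge1/n$. It ends when $Z_k$ reaches $\varepsilon_n$ or one of $Z_{k\pm1}$ falls to $1/(2n)$. By continuity, only finitely many occur in bounded time. Let $I_k^N$ be the union of these intervals over $n\le N$, where $0\le N\le\infty$.

On $I_k^N$ we have $Z_k<Z_{k\pm1}$, so $I_k^N$ and $I_{k+1}^N$ are disjoint. If $|k-l|\ge2$, then $\nu_k\perp\nu_l$. Define

$$O^N(t)=\prod_{k:\ t\in I_k^N,\ \eta_k(t)=-1}H_k,\qquad W^N=\int_0^\cdot O^N\,d\beta .$$

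Each $W^N$ is a Brownian motion in the filtration of $X$.

For finite $N$, we claim that $W^N$ determines

$$\Xi^N=\big(Y,\ (\eta_k1_{I_k^N})_{k<d}\big),$$

regarded as an element of $C\times L^1_{\rm loc}$. On a component of $I_k^N$, the same two projects occupy the ranks $k,k+1$. Their difference $D_k=\eta_kZ_k$ starts at zero and satisfies

$$dD_k=(g_k-g_{k+1})\operatorname{sgn}(D_k)\,dt+\lambda_k\,\nu_k\cdot dW^N .$$

This equation has a pathwise unique, strong solution [22].

List in order the endpoints of all the intervals; they are stopping times of $Y$ with no finite accumulation point. Suppose that $Y$ and the relevant $D_k$ have been recovered up to one endpoint. Solving the displayed equations gives $O^N$, then $\beta=\int(O^N)^{\mathsf T}dW^N$, and then $Y$ by Lemma 3.1. The result agrees with the true process up to the next endpoint, and so identifies that endpoint as well. By induction, $\Xi^N=\Psi_N(W^N)$ for a Borel map $\Psi_N$.

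*Step 3. Passage to the limit.* Fix metrics for convergence in probability. By Lusin's theorem there is $\delta_N>0$ such that every Brownian motion $W$ within $\delta_N$ of $W^N$ has $\Psi_N(W)$ within $2^{-N}$ of $\Xi^N$. The number $\delta_N$ depends only on $\varepsilon_1,\dots,\varepsilon_N$.

The matrices $O^N$ and $O^{N-1}$ differ only when $\min_kZ_k<\varepsilon_N$. By Lemma 2.1, the times with $\min_kZ_k=0$ form a null set. We may therefore choose the $\varepsilon_N$ successively so that, for $N\ge2$, the distance from $W^N$ to $W^{N-1}$ is at most $2^{-N}\min_{n<N}\delta_n$.

Since $O^N\to O^\infty$ pointwise, $W^N\to W^\infty$ and $\Xi^N\to\Xi^\infty$ in probability. The process $W^\infty$ is within $\delta_N$ of each $W^N$, so $\Psi_N(W^\infty)\to\Xi^\infty$. Thus $W^\infty$ determines $\Xi^\infty$.

Every marked excursion of $Z_k$ has an initial portion in $I_k^\infty$, on which $\eta_k$ equals its mark. By Step 1, $X$ is measurable with respect to $W^\infty$. Finally, the increments of $W^\infty$ after $t$ are independent of the past of $X$. That past is therefore measurable with respect to $W^\infty$ up to time $t$, and the two filtrations coincide. □

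The negative results are applications of Tsirelson's theorem [20] on Walsh's Brownian motion, whose relation to allocation rules is known [5]. We use the form due to Barlow, Émery, Knight, Song and Yor [2]:

*If $\gamma$ is the end of an optional set in a Brownian filtration, then $\mathcal F_{\gamma+}$ is generated by $\mathcal F_\gamma$ and at most one further event.*

Here $\mathcal F_\gamma$ and $\mathcal F_{\gamma+}$ are generated by the values at $\gamma$ of optional and of progressive processes, respectively. The following consequence is also in essence contained in [2].

**LEMMA 6.1.** *Let $U_1,\dots,U_n$, $n\ge3$, be continuous nonnegative processes adapted to a Brownian filtration. Suppose that they start at zero, that at most one is positive at any time, and that their differences are square-integrable martingales under an equivalent probability measure $P'$. Then $U\equiv0$.*

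PROOF. Let $\gamma$ be the last zero of $U$ in $[0,t]$. Balayage gives $E'[H(\gamma)(U_i-U_j)(t)]=0$ for bounded predictable $H$. Optional processes are predictable in a Brownian filtration, so $e=E'[U_i(t)\mid\mathcal F_\gamma]$ does not depend on $i$.

The events $\{U_i(t)>0\}$ are disjoint and belong to $\mathcal F_{\gamma+}$. On $\{e>0\}$ they all have positive conditional probability given $\mathcal F_\gamma$. One further event allows this for at most two of them. Hence $e=0$. □

PROOF OF THEOREM 6.1(b). Replacing $X$ by $-X$ if necessary, there are $k$ and $l\ge k+3$ such that $k$ is diffusive, $k+1,\dots,l-1$ are ballistic, and $l$ is either diffusive or equal to $d+1$.

In (3.2), replace the noise by the path $-t(Ke_k+K^2e_l)$, omitting $e_l$ if $l=d+1$. For a linear input $tv$, the reflected path from the origin is $t$ times the projection of $v$ on the cone. Both this projection and the dependence on the initial point are nonexpansive. For large $K$ and $t\le2$, the reflected path is therefore within $O(1)$ of

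$$0\ \text{ in ranks }j<k,\qquad-\frac{Kt}{l-k}\ \text{ in ranks }k\le j<l,\qquad-\frac{K^2t}{d-l+1}\ \text{ in ranks }j\ge l .$$

Accordingly,

$$\Lambda_k(t)=Kt\Big(1-\frac1{l-k}\Big)+O(1),\qquad\Lambda_{k+1}(t)=Kt\Big(1-\frac2{l-k}\Big)+O(1).$$

For large $K$ we obtain

$$Z_{k-1},\,Z_{l-1}>0\ \text{ on }[1,2],\qquad\Lambda_{k+1}(1)>0,\qquad\Lambda_k(2)>\Lambda_k(1).$$

The reflection map is continuous [19] and Wiener measure has full support. These inequalities thus hold with positive probability for the actual process.

Let $\kappa$ be the first zero of $Z_k$ in $[1,\infty)$, and recall that zero is absorbing for $Z_{k+1}$. There is an event in $\mathcal F_\kappa$ of positive probability on which $\kappa\le2$ and a fixed set $J$ of labels forms a group in the ranks $k,\dots,q$, with $k+2\le q<l$.

On this event put $U_i=X_i-Y_q$ for $i\in J$, from time $\kappa$ until time $3$ or the first meeting of $J$ with another project. Keep $U$ constant afterwards, and put $U=0$ before $\kappa$ and off the event. During this interval the projects in $J$ form a star, so the first line of (4.3) holds. Girsanov's theorem turns the differences $U_i-U_j$ into martingales. But $\sum U_i=Z_k$ is positive at a.e. time in the interval. By Lemma 6.1, the filtration is not Brownian. □

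We conclude with the allocation problem of [14]. In the setting of Section 5, take $m=1$ and maximize

$$J(u)=E\int_0^\infty e^{-\alpha t}\sum_ju_j(t)\,h_j(X_j(t))\,dt,\qquad\alpha>0 .$$

We adopt the hypotheses of that paper:

- The coefficients are $C^1$, with $s_j>0$ and $s_j'$ bounded, and $\alpha-\mu_j'$ lies between two positive constants.
- The $h_j$ are strictly increasing, with bounded continuous first and second derivatives and $h_j'(\pm\infty)=0$. They share the same finite limit at $+\infty$, and likewise at $-\infty$.

Let $M_j$ be the Gittins index. By formula (3.19) of [14], it is $C^2$ with $M_j'>0$.

**THEOREM 6.2.** *Under these hypotheses, for every $d\ge2$ and every starting point, all optimal policies have the same law for their state process. If $d\ge3$, no policy for which* (5.1) *holds in a Brownian filtration is optimal, even if it divides its effort among several projects. In particular, the play-the-leader equation* (6.1) *of* [14] *has no strong solution when $d\ge3$.*

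PROOF. Section 5 of [14] constructs a bounded $C^1$ solution $\Phi$ of the Bellman equation, with continuous pure second derivatives. Formula (5.3) there gives

$$\tfrac12s_j^2\frac{\partial^2\Phi}{\partial x_j^2}+\mu_j\frac{\partial\Phi}{\partial x_j}+h_j-\alpha\Phi=-\int_{\{z>M_j(x_j)\}}(\alpha z-h_j(x_j))\,d_zP_j(x,z)=:-\ell_j(x).$$

Here $\alpha M_j>h_j$. By (4.2) and (4.5) of [14], $P_j(x,\cdot)$ is strictly increasing on the part of the range of the indices below $\max_{i\ne j}M_i(x_i)$, and constant above it. Thus $\ell_j\ge0$, with equality exactly when $j$ has a leading index.

Itô's rule, justified by mollification since the diffusion matrix is diagonal, yields

$$\Phi(x)-J(u)=E\int_0^\infty e^{-\alpha t}\sum_ju_j\,\ell_j(X)\,dt .$$

A policy is therefore optimal exactly when it satisfies (5.2). Theorem 5.1 gives the first assertion.

Consider an optimal policy. Put $c_0=\min_j\xi_j(0)$, and let $\kappa$ be the first time that $Y_1=c_0$. No index can fall below $c_0$ before $\kappa$, so all indices are equal at $\kappa$. From then on $Y_2=\dots=Y_d$, because $Y_2$ is nonincreasing and a project below it is frozen. Put $U_j=\xi_j-Y_d$ after $\kappa$ and $U_j=0$ before. At most one $U_j$ is positive at a time.

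Fix $c<c_0$ in the range of the indices. With positive probability, each of the independent diffusions $M_j(x_j(\cdot))$ reaches $c$ before time $1$. On this event $Y_1$ reaches $c$ by time $d$. Otherwise every project would be frozen on reaching $c$, and we would have $\sum_jT_j(d)<d$. So, with positive probability, project $1$ is engaged between times $\kappa$ and $d$. Then $U_1-U_2$ has positive quadratic variation on $[0,d]$.

Stop at time $d$ or on leaving a compact set, chosen so large that this still has positive probability. Girsanov's theorem makes the stopped indices, and hence the stopped differences $U_i-U_j$, bounded martingales. For $d\ge3$, Lemma 6.1 shows that the filtration is not Brownian. □

REMARK. For $d\ge3$, the two descriptions of an allocation policy in Section 2 of [14] thus behave differently. By Theorem 5.1, the optimal allocation is determined by the Brownian motions that drive the projects in their own time. By Theorem 6.2, it cannot be implemented using only a Brownian motion observed in real time.
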